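# A Short Proof of the Optimality of RMED for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komiyama, Honda, Kashima and Nakagawa (2015) determined the optimal coefficient of $\log T$ in the regret of dueling bandits with a Condorcet winner, and attained it with their Relative Minimum Empirical Divergence (RMED) algorithm. We give a short proof of this result, for the same algorithms and with all the remainder terms. The regret is bounded on each sample path by a few random variables that depend only on the outcome sequences. Their expectations follow from one binomial estimate, Hoeffding's inequality and Wald's identity. The proof also removes the $O(K\log^{2/3}T)$ term from the bound for RMED1.

## 1. Introduction

In a bandit problem, a learner pays for information by trying actions that may be poor. In the dueling version (Yue et al., 2012), an action is a pair of arms, and the learner sees only which of the two wins. Suppose that one of the $K$ arms, the Condorcet winner, beats every other arm on average. Each other arm must then be ruled out by comparisons with arms that beat it. Komiyama et al. (2015), henceforth KHKN, proved that the optimal regret is asymptotically the sum of the cheapest costs of doing so. This paper simplifies their proof.

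**Related work:** RUCB (Zoghi et al., 2014) has $O(K\log T)$ regret under the Condorcet assumption. KHKN found the exact constant by adapting the DMED algorithm of Honda and Takemura (2010). Their result consists of a lower bound, an upper bound for a basic algorithm RMED1, and a matching upper bound for RMED2FH. These are their Theorems 2, 3 and 4.

The method was later adapted to Copeland winners (Komiyama et al., 2016) and sleeping arms (Saha and Gaillard, 2021). Raveh et al. (2025) use the RMED2FH bound as a black box. Other algorithms target the optimal constant in general structured bandits (Combes et al., 2017) or the optimal order in dueling bandits (Saha and Gaillard, 2022). We know of no earlier simplification of the RMED upper bounds. Lower bounds in the style of Lai and Robbins (1985) do have short proofs by now (Garivier et al., 2019; Lattimore and Szepesvári, 2020, Chapter 16). We apply that method for completeness and claim no novelty for it.

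We keep three ideas from KHKN: isolating the rounds in which the winner looks beaten, noting that the growing threshold eventually readmits the winner, and splitting on whether the cheapest opponent was estimated correctly. Our tools are classical. They are the method of types (Cover and Thomas, 2006, Chapter 11), passage times of likelihood ratios (Wald, 1945), and the last time at which an estimate is wrong (Chernoff, 1959). Deriving pathwise bounds on the counts before applying concentration is also the plan of Saber et al. (2021) for unimodal bandits.

**Contribution:** The upper bounds become simpler in three respects.

- **One variable controls the winner.** KHKN sum over all subsets of arms that may appear to beat the winner and over all vectors of sample sizes, with a multiple integral for each term. We use the exponential moment of a single random variable and count the remaining rounds directly. This also repairs a step of the original proof (Section 5).
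- **One inequality controls the other arms.** Their comparison counts are bounded by last passage times of random walks, and both regret bounds are read off from this inequality. There is no slack parameter $\delta$ to tune.
- **Nothing is lost.** Our bounds imply the original ones. Tied preferences and ties among the cheapest opponents are both allowed.

## 2. Problem Setup

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. A preference matrix $M=\{\mu_{i,j}\}\in[0,1]^{K\times K}$ satisfies $\mu_{i,j}+\mu_{j,i}=1$. At round $t$ the learner draws a pair $(l(t),m(t))\in[K]^2$. Given this pair and the past, $l(t)$ wins with probability $\mu_{l(t),m(t)}$. Let $N_{i,j}(t)$ be the number of draws of the unordered pair $\{i,j\}$ before round $t$. Let $\hat\mu_{i,j}(t)$ be the fraction of them won by $i$, with $\hat\mu_{i,i}(t)=1/2$.

Arm 1 is the Condorcet winner, that is, $\Delta_{1,j}=\mu_{1,j}-1/2>0$ for all $j\ne1$. The regret is
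$$R(T)=\sum_{t=1}^T r_{l(t),m(t)},\qquad r_{i,j}=\frac{\Delta_{1,i}+\Delta_{1,j}}2\in[0,1/2].$$

Let $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$. Let $d^+(p,q)$ equal $d(p,q)$ if $p<q$ and $0$ otherwise. We abbreviate $d_{i,j}=d(\mu_{i,j},1/2)$.

### 2.1 Regret lower bound

The superiors of arm $i$ are $\mathcal O_i=\{j:\mu_{i,j}<1/2\}$. For $i\ne1$ this set contains arm 1, and we put
$$c_i=\min_{j\in\mathcal O_i}\frac{r_{i,j}}{d_{i,j}}.$$
Let $\mathcal B_i$ be the set of minimizers.

Let $\mathcal M_{\mathrm C}$ be the class of matrices with a Condorcet winner. Let $\mathcal M_{\mathrm o}$ be the subclass in which the relation $\mu_{i,j}<1/2$ totally orders the arms. An algorithm is strongly consistent for a class if $\mathbb E[R(T)]=o(T^a)$ for every $a>0$ and every matrix in the class, where regret is measured from that matrix's winner.

**Theorem 1** (KHKN, Theorem 2). *Let $\mathcal M$ be $\mathcal M_{\mathrm C}$ or $\mathcal M_{\mathrm o}$, and let $M\in\mathcal M$. Every algorithm that is strongly consistent for $\mathcal M$ satisfies*
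$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge\sum_{i\ne1}c_i .$$

The proof is in Appendix A.

## 3. RMED Algorithms

This section recalls the two algorithms of KHKN and states their regret bounds. The constants in $O(\cdot)$ depend only on a margin $\eta>0$ of the matrix, fixed in Section 4, and not otherwise on $K$, $T$ or the parameters of the algorithm. We also put
$$\rho=\max_{j\ne1}2\sqrt{\mu_{1,j}\,\mu_{j,1}}<1,\qquad A=\log\Bigl(1+\sum_{n\ge1}n\rho^n\Bigr).$$

### 3.1 Empirical divergence and main routine

An arm $j\ne i$ is an *opponent* of $i$ at round $t$ if $\hat\mu_{i,j}(t)\le1/2$. The empirical divergence of $i$ is
$$I_i(t)=\sum_{j\ne i}N_{i,j}(t)\,d^+(\hat\mu_{i,j}(t),1/2).$$
Let $i^*(t)$ be an arm minimizing it, and let $I^*(t)$ be the minimum. Given a parameter $f(K)\ge0$, arm $i$ is a *candidate* at round $t$ if
$$I_i(t)-I^*(t)\le\log t+f(K).$$

Both algorithms use the following routine.

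1. **Initial phase.** Draw each pair of distinct arms $L$ times. This takes $T_{\rm init}=LK(K-1)/2$ rounds.
2. **Loops.** Each loop has a set of arms, which is $[K]$ for the first loop. These arms take one turn each, in an arbitrary order, as the *leader* $l(t)$. The arm $m(t)$ is chosen by one of the rules below.
3. **Next loop.** After the draw of round $t$, every candidate at round $t$ that has no turn left in the current loop joins the set for the next loop.

No loop is empty, because $i^*(t)$ is always a candidate.

### 3.2 RMED1 algorithm

RMED1 takes $L=1$ and uses the following rule.

**Rule 1.** If $l(t)$ has no opponent, or if $i^*(t)$ is one of its opponents, choose $m(t)=i^*(t)$. Otherwise choose an arm $j\ne l(t)$ minimizing $\hat\mu_{l(t),j}(t)$.

**Theorem 2.** *For all $T\ge1$ and $f(K)\ge0$, RMED1 satisfies*
$$\mathbb E[R(T)]\le\sum_{i\ne1}\frac{\Delta_{1,i}\,(\log T+f(K))}{2d_{i,1}}+O(K^2)+e^{AK-f(K)}.$$

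This implies Theorem 3 of KHKN, which has $(1+\delta)\log T$ in place of $\log T$, an extra term $O(K/\delta^2)$, and $O(Ke^{AK-f(K)})$ as its last term. For $f(K)=cK^{1+\epsilon}$ with fixed $c,\epsilon>0$, everything except our $\log T$ term is $O(K^{2+\epsilon})$. The original remainder is $O(K^{2+\epsilon})+O(K\log^{2/3}T)$.

### 3.3 RMED2FH algorithm

RMED2FH knows $T$ and has a further parameter $\alpha>0$. Put $\lambda=\log\log T$ and $L=\lceil\alpha\lambda\rceil$. From the statistics at the end of the initial phase, the algorithm fixes
$$\hat b(i)\in\operatorname*{argmin}_{j\ne i}\frac{\hat\Delta_{i^*,i}+\hat\Delta_{i^*,j}}{d^+(\hat\mu_{i,j},1/2)}\tag{1}$$
for each $i$. Here $\hat\Delta_{i,j}=\hat\mu_{i,j}-1/2$ estimates the gap, and a ratio with denominator zero is $+\infty$. (The sign of $\hat\Delta_{i,j}$ is misprinted in KHKN.)

**Rule 2.** Let $i=l(t)$. Test whether $\hat b(i)$ is an opponent of $i$ and $N_{i,\hat b(i)}(t)\le\lambda N_{i,i^*(t)}(t)$. If both hold, choose $m(t)=\hat b(i)$. Otherwise use Rule 1.

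**Theorem 3.** *There is $T_0=T_0(M,\alpha)$ such that, for all $T\ge T_0$ and $f(K)\ge0$, RMED2FH satisfies*
$$\mathbb E[R(T)]\le\sum_{i\ne1}c_i\log T+O(\alpha K^2\log\log T)+O\Bigl(\frac{K\log T}{\log\log T}\Bigr)+O(Kf(K))+e^{AK-f(K)}.$$

This implies Theorem 4 of KHKN, which is weaker in the same three places as above. Their bound is also asymptotic in $T$ for fixed $M$ and $\alpha$, and $T_0$ only makes this explicit. Below $T_0$ the regret is at most the constant $T_0$. Theorems 1 and 3 together show that RMED2FH is asymptotically optimal on both $\mathcal M_{\mathrm C}$ and $\mathcal M_{\mathrm o}$.

## 4. Regret Analysis

We state two lemmas and derive both upper bounds from them. Write $f=f(K)$ and $x=\log T+f$. We let the algorithm continue after round $T$ with its parameters unchanged. The following properties hold after the initial phase.

- **(P1)** A candidate at round $s$ leads at some round in $[s,s+2K)$.
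- **(P2)** The leader of a round $t>T_{\rm init}+K$ was a candidate at some round in $(t-2K,t)$.
- **(P3)** A leader that has an opponent is compared with an opponent.
- **(P4)** For $i\ne j$ and $y\ge0$, at most $y$ rounds $t$ draw $\{i,j\}$ while $N_{i,j}(t)\le y$.

The first two hold because two consecutive loops last at most $2K$ rounds. The third is immediate from Rules 1 and 2. The fourth holds because such rounds have distinct positive values of $N_{i,j}(t)$.

**The outcome sequences.** Generate in advance an independent i.i.d. sequence of outcomes for each unordered pair. Let $\hat\mu^n_{i,j}$ be the fraction of the first $n$ outcomes won by $i$. For $j\in\mathcal O_i$, consider the log-likelihood ratio
$$S_{i,j}(n)=n\hat\mu^n_{i,j}\log(2\mu_{i,j})+n(1-\hat\mu^n_{i,j})\log(2(1-\mu_{i,j})),\qquad S_{i,j}(0)=0.$$
It is a random walk whose steps have mean $d_{i,j}>0$ and are at most $\log2$. Replacing $\mu_{i,j}$ by $q$ and maximizing over $q\in[0,1/2]$ gives
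$$S_{i,j}(n)\le n\,d^+(\hat\mu^n_{i,j},1/2).\tag{2}$$

Fix $0<\eta\le\min_{i\ne1}d_{i,1}$, depending only on $M$, so small that the following hold.

- **(a)** If $j\in\mathcal O_i$ and $|\hat\mu^n_{i,j}-\mu_{i,j}|<\eta$, then $S_{i,j}(n)\ge nd_{i,j}/2$, and hence $\hat\mu^n_{i,j}<1/2$ by (2).
- **(b)** If every estimate used in (1) has error less than $\eta$, then $\hat b(i)\in\mathcal B_i$ for all $i\ne1$.

Both follow from continuity. For (a), $S_{i,j}(n)/n$ is an affine function of $\hat\mu^n_{i,j}$ that equals $d_{i,j}$ at $\mu_{i,j}$. (If $\mu_{i,j}=0$, it always equals $d_{i,j}$.) For (b), near $M$ we have $i^*=1$, and the ratio in (1) is continuous with values in $(0,\infty]$. At $M$ it equals $2r_{i,j}/d_{i,j}$ for $j\in\mathcal O_i$ and $\infty$ otherwise. Theorem 2 needs only (a) with $j=1$.

Let $H_{i,j}=H_{j,i}$ be the last $n\ge1$ with $|\hat\mu^n_{i,j}-\mu_{i,j}|\ge\eta$, or $0$ if there is none. Hoeffding's inequality (Fact 6) gives, for $k\ge1$,
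$$\mathbb P(H_{i,j}\ge k)\le\sum_{n\ge k}2e^{-2\eta^2n}=O(e^{-2\eta^2k}),\qquad\text{so}\qquad\mathbb E[H_{i,j}]=O(1).\tag{3}$$

**Regular rounds.** Suppose that arm 1 has no opponent at a round $s>T_{\rm init}$. Then $I_1(s)=0<I_i(s)$ for all $i\ne1$. Hence $i^*(s)=1$ and $I^*(s)=0$, and Rule 1 returns arm 1 for every leader. If arm 1 itself leads, both algorithms draw $(1,1)$ and incur no regret.

Call round $t$ *regular* if $t>T_{\rm init}+2K$ and arm 1 has no opponent at any round in $(t-2K,t]$. All other rounds are *irregular*.

**Lemma 4.** *For both algorithms, the expected number of irregular rounds is at most $T_{\rm init}+O(K^2)+e^{AK-f}$.*

**Lemma 5.** *For $j\in\mathcal O_i$, the last passage time $G_{i,j}=\max\{n\ge0:S_{i,j}(n)\le x\}$ satisfies*
$$G_{i,j}\le\frac{2x}{d_{i,j}}+H_{i,j}\qquad\text{and}\qquad\mathbb E[G_{i,j}]\le\frac{x}{d_{i,j}}+O(1).$$

The proofs are in Appendices B and C.

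Now let $t\le T$ be a regular round with leader $i\ne1$. By (P2), arm $i$ was a candidate at some round $s\in(t-2K,t)$, and $I^*(s)=0$ by regularity. Thus (2) gives $S_{i,j}(N_{i,j}(s))\le I_i(s)\le x$ for every $j\in\mathcal O_i$. Fewer than $2K$ rounds have passed since $s$, so
$$N_{i,j}(t)\le\bar G_{i,j}:=G_{i,j}+2K\qquad\text{for every }j\in\mathcal O_i.\tag{4}$$

Let $R_i$ be the regret of the regular rounds $t\le T$ led by $i$. Since $R_1=0$, Lemma 4 gives
$$\mathbb E[R(T)]\le\sum_{i\ne1}\mathbb E[R_i]+O(K^2L)+e^{AK-f}.\tag{5}$$

**Proof of Theorem 2:** Every regular round led by $i$ draws $(i,1)$. By (4) and (P4), $R_i\le r_{i,1}\bar G_{i,1}$. Lemma 5 then gives $\mathbb E[R_i]\le r_{i,1}x/d_{i,1}+O(K)$. Insert this in (5) with $L=1$. ∎

**Proof of Theorem 3:** Let $\mathcal Y$ be the event that $H_{i,j}<L$ for all $i\ne j$. By (3), $\mathbb P(\mathcal Y^c)=O(K^2e^{-2\eta^2\alpha\lambda})$. Choose $T_0$ so that $T\ge T_0$ implies
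$$\lambda\ge\max\{1,1/\alpha\}\qquad\text{and}\qquad\mathbb P(\mathcal Y^c)\le\lambda^{-2}.$$
Fix $i\ne1$ and write $b=\hat b(i)$. A regular round led by $i$ draws $(i,b)$ if the test in Rule 2 passes, and $(i,1)$ if it fails. We count both kinds of round using (4) and (P4).

*On $\mathcal Y^c$.* A passing round has $N_{i,b}(t)\le\lambda N_{i,1}(t)\le\lambda\bar G_{i,1}$. A failing round has $N_{i,1}(t)\le\bar G_{i,1}$. Each costs at most $1/2$, so $R_i\le\lambda\bar G_{i,1}$. The first bound of Lemma 5 gives
$$\mathbb E[R_i\mathbf 1_{\mathcal Y^c}]\le\lambda\,\mathbb P(\mathcal Y^c)\Bigl(\frac{2x}{d_{i,1}}+2K\Bigr)+\lambda\,\mathbb E[H_{i,1}]=O\Bigl(\frac x\lambda+K+\lambda\Bigr).\tag{6}$$

*On $\mathcal Y$.* Here $b\in\mathcal B_i$ by (b), and $b$ remains an opponent of $i$ by (a). A passing round has $N_{i,b}(t)\le\bar G_{i,b}$. A failing round has $N_{i,1}(t)<N_{i,b}(t)/\lambda\le\bar G_{i,b}/\lambda$. Since $r_{i,1}\le r_{i,b}$,
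$$R_i\le(1+1/\lambda)\,r_{i,b}\,\bar G_{i,b}.$$

The index $b$ is random, so we restart the walks after the initial phase. For $j\in\mathcal B_i$, define $G'_{i,j}$ like $G_{i,j}$, but for the walk $S_{i,j}(L+n)-S_{i,j}(L)$. It has the law of $G_{i,j}$ and is independent of $b$. On $\mathcal Y$ we have $S_{i,j}(L)\ge0$ by (a), and so $G_{i,j}\le L+G'_{i,j}$. The second bound of Lemma 5 gives
$$\begin{aligned}\mathbb E[R_i\mathbf 1_{\mathcal Y}]&\le\Bigl(1+\frac1\lambda\Bigr)\sum_{j\in\mathcal B_i}\mathbb P(b=j)\,r_{i,j}\bigl(\mathbb E[G_{i,j}]+L+2K\bigr)\\&\le c_ix+O\Bigl(\frac x\lambda+L+K\Bigr).\end{aligned}\tag{7}$$

Insert (6) and (7) in (5). The theorem follows because $x=\log T+f$, $L\le2\alpha\lambda$ and $\lambda\le(\log T)/\lambda$. ∎

## 5. Discussion

Lemma 4 separates two costs of underestimating the winner. Waiting until it is permanently a candidate takes at most $e^{AK-f}$ rounds in expectation. Correcting its estimates costs $O(K^2)$ further rounds.

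Lemma 5 of KHKN bounds the expected number of rounds after the initial phase in which arm 1 has an opponent by $O(e^{AK-f})$ alone. This cannot hold uniformly in $f$. For RMED1, arm 1 has an opponent at round $T_{\rm init}+1$ with probability at least $\mu_{2,1}$, however large $f$ is. In the original calculation, the factor $e^{-f}$ is also applied to a waiting time of $2K$ rounds. Without that factor, the sum over subsets leaves a term exponential in $K$ that $f$ does not reduce. The direct count in Appendix B avoids this term, so the regret bounds stated by KHKN are valid.

KHKN also propose a horizon-free variant, RMED2, and conjecture that it is optimal. It is not covered by their theorems, and we have not analyzed it here.

## Appendix A. Proof of Theorem 1

Fix $\epsilon\in(0,1/2)$ and $i\ne1$, and let $\mathcal O'_i=\{j\ne i:\mu_{i,j}\le1/2\}$. Obtain $M'$ from $M$ by setting $\mu'_{i,j}=1-\mu'_{j,i}=1/2+\epsilon$ for $j\in\mathcal O'_i$. This makes $i$ the Condorcet winner and leaves the preferences among the other arms unchanged. Hence $M'\in\mathcal M$ for either class.

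Let $\mathcal E$ be the event that $(1,1)$ is drawn in at most half of the first $T$ rounds. The regret is $\Omega(T)$ on $\mathcal E$ under $M$, and on $\mathcal E^c$ under $M'$. By consistency and Markov's inequality, $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)=o(T^{a-1})$ for every $a>0$. Fact 8 therefore gives
$$\sum_{j\in\mathcal O'_i}d(\mu_{i,j},1/2+\epsilon)\,\mathbb E[N_{i,j}(T+1)]\ge(1-o(1))\log T.$$

Multiply by $c_i$ and sum over $i\ne1$. As $\epsilon\to0$, the total coefficient of the pair $\{i,j\}$ tends to $c_id_{i,j}\le r_{i,j}$ if $j\in\mathcal O_i$, and to $0$ if the two arms are tied. Since $r_{i,j}>0$ for distinct arms, for any $\gamma>1$ we can fix $\epsilon$ so that every coefficient is at most $\gamma r_{i,j}$. Then
$$\gamma\,\mathbb E[R(T)]\ge(1-o(1))\sum_{i\ne1}c_i\log T.$$
Divide by $\log T$, let $T\to\infty$, and then let $\gamma\to1$. ∎

## Appendix B. Proof of Lemma 4

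**First step (a bound on $I_1$ at all rounds).** Put
$$W_j=\sup_{n\ge1}\,n\,d^+(\hat\mu^n_{1,j},1/2),\qquad W=\sum_{j\ne1}W_j,$$
so that $I_1(t)\le W$ for all $t>T_{\rm init}$. Let $\mu=\mu_{1,j}>1/2$ and $p=k/n<1/2$. Then
$$\mathbb P(\hat\mu^n_{1,j}=p)\,e^{nd(p,1/2)}=\Bigl[\tbinom nk p^k(1-p)^{n-k}\Bigr]\Bigl[2^n\mu^k(1-\mu)^{n-k}\Bigr]\le\rho^n.$$
Indeed, the first bracket is a probability, and the second only grows when $k$ is raised to $n/2$. Bounding the supremum by a sum over $n$ and $k$ gives $\mathbb E[e^{W_j}]\le1+\sum_{n\ge1}n\rho^n=e^A$. The $W_j$ are independent, so $\mathbb E[e^W]\le e^{AK}$.

**Second step (counting).** Call a round after the initial phase a *challenge* if it compares arm 1 with one of its current opponents. By (a), a challenge against $j$ at round $u$ has $N_{1,j}(u)\le H_{1,j}$. By (P4), there are at most $\sum_{j\ne1}H_{1,j}$ challenges in all.

Let $t>T_{\rm init}+2K+e^{W-f}$ be irregular. Then arm 1 has an opponent $j$ at some round $s\in(t-2K,t]$. Since $I_1(s)\le W\le\log s+f$, arm 1 is a candidate at $s$. By (P1), it leads at some round $u\in[s,s+2K)$. If $\{1,j\}$ is drawn during $[s,u)$, the first such draw is a challenge. Otherwise $j$ is still an opponent at $u$, and $u$ is a challenge by (P3).

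In both cases a challenge lies at distance less than $2K$ from $t$. The number of irregular rounds is therefore at most
$$T_{\rm init}+2K+e^{W-f}+4K\sum_{j\ne1}H_{1,j}.$$
Take expectations, using the first step and (3). ∎

## Appendix C. Proof of Lemma 5

Drop the indices $i,j$. By (a), $S(n)\ge nd/2$ for all $n>H$, which gives $G\le2x/d+H$.

Let $\sigma=\min\{n:S(n)>x\}$. This stopping time is at most $G+1$, so it has finite mean by (3). The steps of $S$ are at most $\log2$, so Wald's identity (Fact 7) gives
$$d\,\mathbb E[\sigma]=\mathbb E[S(\sigma)]\le x+\log2.$$
Define $H'$ like $H$, but from the outcomes after $\sigma$. By Fact 7 it has the law of $H$. For $n>\sigma+H'$, property (a) applied to those outcomes gives $S(n)\ge S(\sigma)>x$. Hence $G\le\sigma+H'$, and
$$\mathbb E[G]\le\frac{x+\log2}{d}+\mathbb E[H]=\frac xd+O(1).\qquad∎$$

## Appendix D. Facts

**Fact 6** (Hoeffding, 1963). *The mean $\hat\mu^n$ of $n$ independent Bernoulli variables with parameter $\mu$ satisfies $\mathbb P(|\hat\mu^n-\mu|\ge\eta)\le2e^{-2n\eta^2}$ for every $\eta>0$.*

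**Fact 7** (Stopped random walks; Durrett, 2010, Section 4.1). *Let $X_1,X_2,\dots$ be i.i.d. and integrable, and let $\sigma$ be a stopping time with finite mean. Then $\mathbb E[X_1+\dots+X_\sigma]=\mathbb E[\sigma]\,\mathbb E[X_1]$, and $(X_{\sigma+n})_{n\ge1}$ has the same law as $(X_n)_{n\ge1}$.*

**Fact 8** (Bretagnolle–Huber inequality and divergence decomposition; Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1, with pairs as actions). *Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds of one algorithm under $M$ and $M'$. Every event $\mathcal E$ determined by these rounds satisfies*
$$\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12\exp\Bigl(-\sum_{i<j}\mathbb E[N_{i,j}(T+1)]\,d(\mu_{i,j},\mu'_{i,j})\Bigr).$$
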